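# A coupled primal-dual algorithm for Young programming: convergence, cycling and signed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual algorithm of Mályusz and Varga [13] for Young programming alternates primal and dual row action steps, but the two kinds of steps update separate feasible vectors. We ask what happens when both act on the same point. The resulting coupled algorithm needs no feasible starting point.

Call a matrix *of incidence type* if, up to scaling and zero or repeated columns, it is a direct sum of incidence matrices of signed graphs and their transposes. If the constraint matrix is of this type, every bounded run with an almost cyclic order converges to the solution. If it is not, then for every Young curve one can repeat its columns, up to sign, and choose the dual equations and the order so that the algorithm cycles. The boundedness assumption cannot be omitted for Young curves, but it holds automatically for curves on the whole line with power growth. Among full row rank matrices, the same class characterizes the convergence of the almost cyclic Kaczmarz method with an arbitrarily varying diagonal metric, bounded above and below.

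## 1 Introduction

This paper studies the interaction of primal and dual steps in Young programming. In the equilibrium form of this problem, due to Mályusz and to Kas et al. (see [11], [13]), we look for vectors $x$ and $z$ in two orthogonally complementary affine subspaces such that every pair $(x_j,z_j)$ lies on a given decreasing curve. The problem is a symmetric form of separable Bregman divergence minimization, and it has a row action method on each side.

Row action methods for such problems go back to Bregman [4], Censor [5] and Csiszár [9]. General convergence theorems were proved by Luo and Tseng [12] and by Bauschke and Borwein [2]. For networks, the two sides correspond to the node and loop corrections of Cross [8], and the node method was analysed by Bertsekas et al. [3]. All these methods keep one side feasible and decrease a single objective function.

Mályusz and Varga [13] proposed to alternate a sweep of primal steps with a sweep of dual steps, starting from a strictly feasible pair. Their primal steps use the current primal feasible vector only through the right-hand sides of the equations (compare [13, Remark 5.1]), and the same holds on the dual side. The two sequences therefore meet only in the stopping test. It is natural to let each step continue from the point where the previous one ended, whichever side it belonged to. Then any point of the curve can serve as a starting point. On the other hand, the two kinds of steps decrease different functions, and the usual convergence proofs do not apply. We have not found this algorithm in the literature.

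We show that the possibility of cycling is decided by a combinatorial property of the columns of the constraint matrix. For matrices of incidence type, bounded runs with an almost cyclic order converge, for any curve and any basis of dual equations (Theorem 5.2). From the columns of any other matrix, repeated and taken up to sign, we build a cycling instance for every Young curve (Theorem 6.2). If the primal and the dual matrix are both of incidence type, and the curve maps the real line onto itself, then every almost cyclic run converges (Theorem 5.3). By a theorem of Slilaty [15], a 2-connected network has such a dual matrix exactly when it embeds in the projective plane.

The main tool is a classification of the linear systems in which any equation can be solved for any of its unknowns without increasing some fixed norm of the residual (Theorem 4.3). Chazan and Miranker [6] answered a question of similar flavour for relaxation with delays, where each equation has one assigned unknown. Our classification also applies to projections in a variable metric. The theorems of Combettes and Vũ [7] and of Nguyen [14] hold for general convex sets, but require the metrics to be monotone up to summable errors. For independent linear equations and diagonal metrics, we determine exactly when no restriction on the variation is needed (Corollary 4.1).

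We use several known ideas. The pair of residuals is a version of Amari's mixed coordinates [1]. The monotonicity of the total absolute node imbalance is used in [3]. Invariant norms and irreducibility are standard tools for products of matrices [10]. The convergence theorems of [13] are not used.

## 2 Curves, inaccuracy and duality

**Definition 2.1 (Curve).** A *curve* is a strictly decreasing bijection $\varphi:X\to Z$ between open intervals whose graph is closed in $\mathbb R^2$. It is a *Young curve* if $X=Z=(0,\infty)$, and a *full curve* if $X=Z=\mathbb R$.

Closedness means that at each end of the graph at least one coordinate is unbounded. We write $\psi=\varphi^{-1}$, apply both functions to vectors coordinatewise, and put
$$\Gamma=\{(x,\varphi(x)):x\in X^n\}.$$
The *inaccuracy function* of [11], [13] is
$$S_\varphi(x,z)=\sum_{j=1}^n\int_{\psi(z_j)}^{x_j}\bigl(z_j-\varphi(t)\bigr)\,dt .$$
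It is strictly convex in $x$, with gradient $z-\varphi(x)$.

**Problem 2.1.** Let $A\in\mathbb R^{m\times n}$ have full row rank, $0<m<n$, and let the rows of $B$ form a basis of $\ker A$. Suppose that $c=A\hat x$ and $d=B\hat z$ for some $\hat x\in X^n$ and $\hat z\in Z^n$. Find $(x,z)\in\Gamma$ with
$$Ax=c,\qquad Bz=d. \tag{1}$$

Two solutions satisfy $(x-x')^T(z-z')=0$, so they coincide by strict monotonicity. For a Young curve this is the Young programming problem, and a solution exists by the duality theorem of [11] (see [13, Theorem 3.2]). The problem is symmetric under the exchange of $(A,c,x,\varphi)$ and $(B,d,z,\psi)$.

We denote the rows of $A$ and $B$ by $a^{(i)}$ and $b^{(r)}$, and treat them as vectors of $\mathbb R^n$. The columns of $A$ are denoted by $A_j$, and the unit vectors by $e_i$. The *residuals* of a point of $\Gamma$ are
$$u=Ax-c,\qquad v=Bz-d .$$

## 3 The coupled primal-dual algorithm

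A *control* selects one of the $n$ equations (1) at each step. It is *almost cyclic* if, for some $T$, every equation is selected in any $T$ consecutive steps.

**Algorithm 1** (Coupled primal-dual algorithm)

> **Input:** $A,B,c,d$, a point $(x,z)\in\Gamma$, and an almost cyclic control.
>
> **For** $k=1,2,\dots$:
>
> - *Primal step.* If row $a^{(i)}$ is selected, set $z:=z+ta^{(i)}$ and $x:=\psi(z)$, with $t$ chosen so that the new $x$ satisfies $a^{(i)}x=c_i$.
> - *Dual step.* If row $b^{(r)}$ is selected, set $x:=x+tb^{(r)}$ and $z:=\varphi(x)$, with $t$ chosen so that the new $z$ satisfies $b^{(r)}z=d_r$.

The generated sequence $p^k=(x^k,z^k)$ is called a *run*. Thus runs always have an almost cyclic control. A step with $t=0$ is *idle*. The vectors $\hat x$ and $\hat z$ have to exist, but need not be known. If the starting point is feasible on one side, then the steps of that side are idle, and we recover one of the two classical row action methods.

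**Lemma 3.1.** *Each step is a well-defined continuous map of $\Gamma$ into itself. A primal step does not change $v$. A dual step does not change $u$, and it strictly decreases $S_\varphi(x,\hat z)$ unless it is idle.*

*Proof.* In a primal step we seek a root of
$$\sum_{j:\,a_{ij}\ne0}a_{ij}\bigl(\psi(z_j+ta_{ij})-\hat x_j\bigr).$$
The admissible values of $t$ form an open interval, on which every term is continuous and strictly decreasing. If the right end of this interval is finite, then some term tends to $-\infty$ there, because the graph is closed. If it is infinite, then each $\psi(z_j+ta_{ij})$ tends to an end of $X$, and every term becomes negative. In the same way, the sum is positive near the left end.

Hence there is a unique root, and by strict monotonicity it depends continuously on $z$. Dual steps are symmetric. The statements on the residuals follow from $AB^T=0$. Finally, the derivative of $S_\varphi(\cdot,\hat z)$ in the direction $b^{(r)}$ is $d_r-b^{(r)}\varphi(x)$, so a dual step is an exact line search for this strictly convex function. □

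For $a_{ij}\neq0$ define the *pivot*
$$P_{ij}=I-\frac{1}{a_{ij}}A_je_i^T .$$
It describes the change of $u$ when equation $i$ is solved for $x_j$. A *relaxation of row $i$* is a convex combination $\sum_{j:\,a_{ij}\ne0}\lambda_jP_{ij}$. It is *positive* if all the weights $\lambda_j$ are positive.

**Lemma 3.2.** *A primal step with row $i$ replaces $u$ by $Qu$, where $Q$ is a positive relaxation of row $i$.*

*Proof.* If $u_i=0$, the step is idle and any weights will do. Otherwise let $\delta$ be the change of $x$, and put $\lambda_j=-a_{ij}\delta_j/u_i$. These numbers sum to 1. For $a_{ij}\ne0$ they are nonzero and have a common sign, since $\psi$ is strictly decreasing. For $a_{ij}=0$ we have $\delta_j=0$. Thus $u+A\delta=\sum_j\lambda_jP_{ij}u$ with positive weights. □

**Remark 3.1.** Let $D$ be a positive diagonal matrix and $M=ADA^T$. The weights $\lambda_j=D_{jj}a_{ij}^2/M_{ii}$ give the positive relaxation
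$$K_i=I-\frac{1}{M_{ii}}Me_ie_i^T. \tag{2}$$
This is the orthogonal projection onto $\{u:u_i=0\}$ for the inner product defined by $M^{-1}$. For fixed $D$, a product of these projections in which every row occurs has norm less than 1 in this inner product. Indeed, a vector whose norm is preserved is fixed by every factor, so it is zero.

## 4 Matrices of incidence type

In this section $A$ is any matrix of full row rank.

**Definition 4.1 (Incidence type).** Delete the zero columns of $A$, and keep one column from each class of parallel columns. We say that $A$ is *of incidence type* if the remaining matrix can be brought to the following form by permuting rows and columns and multiplying them by nonzero numbers. It is block diagonal with entries $0,\pm1$, and each block has

- (a) at most two nonzero entries in every column, or
- (b) at most two nonzero entries in every row.

Blocks of kind (a) are incidence matrices of signed graphs [16], and blocks of kind (b) are their transposes.

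Scaling a column, or deleting a zero or a parallel column, does not change the set of pivots of any row. Scaling the rows conjugates all pivots by the same diagonal matrix. For a block diagonal matrix, each pivot acts on the coordinates of one block only. These observations allow us to normalize $A$ in the proofs.

The *support graph* of $A$ is the bipartite graph joining row $i$ to column $j$ when $a_{ij}\ne0$. We call a norm on $\mathbb R^m$ *adapted to $A$* if $\|P_{ij}u\|\le\|u\|$ for all pivots and all $u$.

**Lemma 4.1.** *Suppose that $A$ has an adapted norm. For every $T$ there is an $L$ with the following property. If $Q_1,\dots,Q_L$ are relaxations with all weights at least $\varepsilon\in(0,1)$, and every row occurs among any $T$ consecutive ones, then*
$$\|Q_L\cdots Q_1\|\le1-\varepsilon^L/2 .$$

*Proof.* Take $D=I$ in (2). There are finitely many row sequences of length $T$. By Remark 3.1 and the equivalence of norms, we can therefore choose $L$ so that $\|K_{i_L}\cdots K_{i_1}\|\le1/2$ for all row sequences in question.

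Write $Q_k=\varepsilon K_{i_k}+(1-\varepsilon)Q_k'$, where $Q'_k$ is again a relaxation. Expanding the product gives a convex combination of matrices of norm at most 1. In this combination $K_{i_L}\cdots K_{i_1}$ has weight $\varepsilon^L$. □

**Lemma 4.2.** *Suppose that the support graph of $A$ is connected and $A$ is not of incidence type. Then there are a product $W$ of pivots and numbers $s_N\to+\infty$ such that $W^N/s_N$ converges to a matrix of rank one.*

*Proof.* We may assume that no two columns are parallel. The map $y\mapsto P_{ij}^Ty$ assigns to $y_i$ the value that makes $A_j^Ty=0$, and keeps the other variables. We call this *solving column $j$ for $y_i$*.

Consider a finite sequence of such assignments. A variable that is never assigned is *frozen*. We call the sequence a *pump* if there is an assigned variable $y_\rho$ such that:

- the output depends only on $y_\rho$ and the frozen variables;
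- the new value of $y_\rho$ is $\mu y_\rho+\ell$, where $\ell$ is a linear form in the frozen variables;
- either $|\mu|>1$, or $\mu=1$ and $\ell\ne0$.

Let $V$ be the linear map of a pump. Then $Vy=y_\rho Ve_\rho+V_0y$, where $Ve_\rho\neq0$ and $V_0y$ depends only on frozen variables. Consequently
$$V^{N+1}y=\bigl(\mu^Ny_\rho+(1+\mu+\dots+\mu^{N-1})\ell\bigr)Ve_\rho+V_0y .$$
The lemma follows with $W=(V^T)^2$, taking $s_N=\mu^{2N}$ if $|\mu|>1$ and $s_N=N$ if $\mu=1$. It remains to find a pump. Suppose that there is none.

*Step 1: the entries can be scaled to $0,\pm1$.* Let $i_1,j_1,\dots,i_k,j_k$ be a chordless cycle of the support graph, and put $i_{k+1}=i_1$. Solve $j_s$ for $y_{i_{s+1}}$, for $s=1,\dots,k$. The first two properties of a pump hold with $\rho=i_1$ and
$$\mu=\prod_{s=1}^k\bigl(-a_{i_sj_s}/a_{i_{s+1}j_s}\bigr).$$
The opposite direction gives $1/\mu$, so $|\mu|=1$. By splitting cycles along chords, this product has modulus 1 for every cycle. Scale rows and columns so that the entries on a spanning tree have modulus 1. Then all nonzero entries have modulus 1.

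We also obtain the following fact.

> $(*)$ No $2\times2$ submatrix with four nonzero entries is singular.

Indeed, such a submatrix gives a cycle with $k=2$ and $\mu=1$. Here $\ell\ne0$, because the two columns are not parallel.

*Step 2: a closest heavy pair.* Call a row or column *heavy* if it has at least three nonzero entries. Since $A$ is not of incidence type, it has both a heavy row and a heavy column. Choose such a pair at minimal distance, say row 1 and column $h$, and a shortest path
$$1=r_0,\ j_1,\ r_1,\ \dots,\ j_k,\ r_k,\ h\qquad(k\ge0).$$
The path has no chords, and by minimality its inner vertices have degree 2.

Choose two columns $f,g$ adjacent to row 1, and two rows $2,3$ adjacent to $h$, all off the path. The path and these four edges form a tree. We can therefore change signs so that
$$a_{1f}=a_{1g}=a_{r_kh}=a_{2h}=a_{3h}=1$$
and column $j_s$ represents the equation $y_{r_s}=y_{r_{s-1}}$.

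We claim that the submatrix $C$ with rows $2,3$ and columns $f,g$ has entries in $\{0,-1\}$, with at most one nonzero entry in each row and column.

For $k=0$ this follows from $(*)$. If $a_{2f}=1$, use rows $1,2$ and columns $h,f$. If $a_{2f}=a_{2g}=-1$, use rows $1,2$ and columns $f,g$. If $a_{2f}=a_{3f}=-1$, use rows $2,3$ and columns $h,f$. The other cases are symmetric.

For $k\ge1$, minimality shows that none of $f,g,2,3$ is heavy. So each has at most one nonzero entry in $C$. Suppose that some entry of $C$ is 1, say $a_{2f}$. Then the path, row 2 and column $f$ form a chordless cycle with $\mu=1$. Its form $\ell$ contains $y_3$, since $h$ is the only column of the cycle adjacent to row 3. This would be a pump, and the claim follows.

*Step 3: a pump.* After exchanging rows 2 and 3 if necessary, we have $a_{3f}=a_{2g}=0$. Perform the following assignments.

1. Solve $f$ for $y_1$, copy $y_1$ along the path to $y_{r_k}$, and solve $h$ for $y_3$.
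2. Solve $g$ for $y_1$, copy $y_1$ along the path to $y_{r_k}$, and solve $h$ for $y_2$.

Let $\ell_f,\ell_g,\ell_h$ be the contributions of the frozen variables to the three columns. The output depends only on $y_2$ and the frozen variables, and
$$y_3'=-(1-a_{2f})y_2+\ell_f-\ell_h,\qquad y_2'=-(1-a_{3g})y_3'+\ell_g-\ell_h .$$
Thus $\mu=(1-a_{2f})(1-a_{3g})\in\{1,2,4\}$. If $\mu=1$, then $\ell=\ell_g-\ell_f$. This form is nonzero, because the distinct columns $f$ and $g$ then agree on all assigned rows. In every case we have a pump, a contradiction. □

**Theorem 4.3.** *For a matrix $A$ of full row rank the following are equivalent.*

*(i) $A$ is of incidence type.*

*(ii) $A$ has an adapted norm.*

*(iii) No product of positive relaxations in which every row occurs has a nonzero fixed vector.*

*Proof.* (i)⇒(ii). It suffices to find a norm for each normalized block $\bar A$ and to add these norms. For a block of kind (a), take the $\ell_1$ norm. A pivot sets $u_i$ to zero and adds $\pm u_i$ to at most one other coordinate.

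For a block of kind (b), take $\|u\|=\min\{\|\xi\|_\infty:\bar A\xi=u\}$. If $u=\bar A\xi$, then $P_{ij}u=\bar A\xi'$, where $\xi'$ arises from $\xi$ by replacing $\xi_j$ with 0 or with plus or minus another coordinate. Hence $\|\xi'\|_\infty\le\|\xi\|_\infty$.

(ii)⇒(iii). Repeat the product periodically and apply Lemma 4.1.

(iii)⇒(i). Suppose that (i) fails. Then it fails for one component of the support graph. Relaxations of the other rows fix the vectors supported on this component, so we may assume that the graph is connected. Necessarily $m\geq2$. By Lemma 4.2, $W^N/s_N\to\xi\eta^T$ with $\xi,\eta\ne0$.

A subspace that is invariant under all pivots and contains a vector with $u_i\ne0$ contains every column adjacent to row $i$. By connectivity it contains all columns, so it is $\mathbb R^m$. Therefore the images of any nonzero vector under products of pivots span $\mathbb R^m$.

Some column has two nonzero entries, so we can choose $D$ in Remark 3.1 such that $M$ is not diagonal. If $M_0$ is the lower triangular part of $M$, including the diagonal, then $K_m\cdots K_1=I-MM_0^{-1}\ne0$. It follows that
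$$U=K_1\cdots K_mK_m\cdots K_1$$
is self-adjoint and positive semidefinite for the inner product of Remark 3.1, with largest eigenvalue $\theta\in(0,1)$. Hence $U^\nu/\theta^\nu\to\Pi\ne0$. By the spanning property, there are products of pivots $H_2$ and $H_1$ with $\Pi H_2\xi\ne0$ and
$$\kappa=\eta^TH_1\Pi H_2\xi\ne0 .$$

For large $N$, let $\nu$ be the largest integer with $s_N\theta^\nu|\kappa|\ge2$. Then $\nu\to\infty$, and along a subsequence $s_N\theta^\nu$ tends to a finite limit $s$. Along this subsequence,
$$F_N=W^NH_1U^\nu H_2\ \longrightarrow\ s\,\xi\eta^TH_1\Pi H_2 .$$
The limit has rank one and trace $s\kappa$, where $|s\kappa|\ge2$. So $\det(I-F_N^2)<0$ for some $N$.

The matrix $F_N^2$ is a product of relaxations in which every row occurs. Move all its factors simultaneously, each along the segment to the matrix $K_i$ of the same row. At the end, the determinant of $I$ minus the product is positive, by Remark 3.1. It therefore vanishes at an intermediate point, where all factors are positive relaxations. Thus (iii) fails. □

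**Corollary 4.1.** *Let $A$ have full row rank, and consider the variable metric Kaczmarz method*
$$x^{k}=x^{k-1}-\frac{a^{(i)}x^{k-1}-c_i}{(AD_kA^T)_{ii}}\,D_ka^{(i)},\qquad i=i_k,$$
*where the $D_k$ are diagonal and their diagonal entries lie in a compact subset of $(0,\infty)$. We have $Ax^k\to c$ for all such sequences $(D_k)$, all starting points and all almost cyclic row sequences if and only if $A$ is of incidence type. In that case $x^k$ converges at a geometric rate.*

*Proof.* Each step multiplies the residual by a relaxation whose weights are bounded away from zero. If $A$ is of incidence type, Lemma 4.1 shows that the residuals, and hence the step lengths, decay geometrically. Conversely, every positive relaxation is obtained by choosing $D_{jj}=\lambda_j/a_{ij}^2$ for $a_{ij}\neq0$. So a failure of Theorem 4.3(iii) gives a periodic sequence of nonzero residuals. □

## 5 Convergence of the coupled algorithm

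We repeatedly take limits of shifted runs. Suppose that the points are uniformly bounded and the controls have the same $T$. A diagonal argument then gives a subsequence along which, at each shifted index, the points converge and the selected equation is eventually constant. Since $\Gamma$ is closed and the steps are continuous, the limit is again a run.

**Lemma 5.1.** *Let $A$ be of incidence type, and let $(p^k)_{k\le0}$ be a bounded run indexed by the nonpositive integers. Then every $p^k$ solves Problem 2.1.*

*Proof.* Let $(\bar p^k)_{k\in\mathbb Z}$ be a limit of the shifts $(p^{k_\nu+k})$ with $k_\nu\to-\infty$. In an adapted norm, $\|u^k\|$ is nonincreasing by Lemmas 3.1 and 3.2. So $\|\bar u^k\|$ is constant and equals $\sup_l\|u^l\|$. Lemma 4.1, applied to $L$ consecutive primal steps of the limit run, shows that this constant is zero.

Thus $u^k=0$ for all $k$, and all primal steps are idle. Now $S_\varphi(x^k,\hat z)$ is nonincreasing, so $S_\varphi(\bar x^k,\hat z)$ is constant and equals $\sup_lS_\varphi(x^l,\hat z)$. By Lemma 3.1, the dual steps of the limit run are idle too. Hence the limit run stays at a solution $(x^*,z^*)$, and
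$$S_\varphi(x^k,\hat z)\le S_\varphi(x^*,\hat z)\qquad\text{for all }k .$$
The gradient $\hat z-z^*$ at $x^*$ is orthogonal to $\ker A$. So $x^*$ is the unique minimizer of $S_\varphi(\cdot,\hat z)$ subject to $Ax=c$, and $x^k=x^*$ follows. □

**Theorem 5.2.** *Suppose that $A$ or $B$ is of incidence type, and fix an almost cyclic control.*

*(i) Every bounded run converges to the solution of Problem 2.1. In particular, there is no nonconstant periodic run.*

*(ii) If the solution exists, as it does for every Young curve, then every run that starts sufficiently close to it converges to it.*

*(iii) If $\varphi$ is a full curve and, for some $\beta>0$, the ratio $\varphi(t)/|t|^\beta$ has finite nonzero limits as $t\to\pm\infty$, then every run converges to the solution.*

*Proof.* By symmetry we may assume that $A$ is of incidence type. Note that the assumption of (iii) passes to $\psi$, with exponent $1/\beta$.

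(i) Every accumulation point of a bounded run is the last point of a limit run as in Lemma 5.1. It is therefore the unique solution.

(ii) Let $p^*$ be the solution. Suppose that there are runs $p_\nu$ with $p_\nu^0\to p^*$ that leave the closed unit ball around $p^*$, for the first time at step $k_\nu+1$. The finitely many step maps are continuous and fix $p^*$, so $k_\nu\to\infty$.

Lemma 5.1, applied to a limit of $(p_\nu^{k_\nu+k})_{k\le0}$, gives $p_\nu^{k_\nu}\to p^*$ along a subsequence. Then also $p_\nu^{k_\nu+1}\to p^*$, a contradiction. So runs that start close enough to $p^*$ are bounded, and (i) applies.

(iii) For a full curve it suffices to show that $(x^k)$ is bounded. Otherwise there are indices $k_\nu$ with
$$R_\nu=\|x^{k_\nu}\|_\infty=\max_{k\le k_\nu}\|x^k\|_\infty\to\infty .$$
The functions $\varphi(R_\nu t)/R_\nu^\beta$ converge pointwise to a full curve $\varphi_\infty$ with $\varphi_\infty(0)=0$. By monotonicity the convergence is locally uniform. Pass to a diagonal limit of the points
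$$\bigl(x^{k_\nu+k}/R_\nu,\ z^{k_\nu+k}/R_\nu^\beta\bigr),\qquad k\le0 .$$
The relations that define a step are preserved in the limit, while the right-hand sides $c/R_\nu$ and $d/R_\nu^\beta$ tend to zero. We obtain a bounded run for $\varphi_\infty$ with zero right-hand sides and $\|\bar x^0\|_\infty=1$. The solution of that problem is the origin, which contradicts Lemma 5.1. □

**Remark 5.1.** Part (iii) gives a globally convergent variant for Young curves when $A$ or $B$ is of incidence type. Keep $\varphi$ on $[1/R,R]$, and continue it by two half-lines of slope $-1$. Every run converges to the solution of the modified problem. This is the original solution as soon as $x^*\in[1/R,R]^n$, which can be checked at the limit.

If both matrices are of incidence type, there is an explicit region of convergence. In terms of the residuals, it does not depend on the shape of the curve.

**Theorem 5.3.** *Let $A$ and $B$ be of incidence type, with adapted norms $\|\cdot\|_A$ and $\|\cdot\|_B$. A run converges to the solution if its initial residuals satisfy*
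$$\{c+u:\|u\|_A\le\|u^0\|_A\}\subset A(X^n),\qquad\{d+v:\|v\|_B\le\|v^0\|_B\}\subset B(Z^n). \tag{3}$$
*In particular, for a full curve every run converges.*

*Proof.* The vectors $Ax^k$ and $Bz^k$ stay in the two compact balls of (3). Suppose that the run is unbounded. Pass to a subsequence along which $Ax^k\to A\bar x$ and $Bz^k\to B\bar z$, with $\bar x\in X^n$ and $\bar z\in Z^n$. We may also assume that each pair $(x_j^k,z_j^k)$ either converges or tends to an end of the graph, and that the latter happens for at least one $j$.

Since $A$ and $B$ have full row rank, there are $\bar x^k\to\bar x$ and $\bar z^k\to\bar z$ with $A\bar x^k=Ax^k$ and $B\bar z^k=Bz^k$. The kernels of $A$ and $B$ are orthogonal, so
$$\sum_{j=1}^n(x_j^k-\bar x_j^k)(z_j^k-\bar z_j^k)=0 .$$
Convergent pairs give bounded terms. For a pair that tends to an end of the graph, the two factors eventually have opposite signs and stay away from zero, and one of them tends to infinity in modulus. So the sum tends to $-\infty$, a contradiction. Theorem 5.2(i) completes the proof. □

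**Corollary 5.1.** *Let $A$ be the node-arc incidence matrix of an oriented 2-connected loopless graph, with one row deleted. Then $B$ can be chosen of incidence type if and only if the graph embeds in the projective plane. With such a $B$, every run converges for every full curve.*

*Proof.* For a planar graph, take the boundaries of the bounded faces as the rows of $B$. An embedding of a connected nonplanar graph in the projective plane is cellular. The first and second real homology groups of this surface vanish, so the boundaries of all faces form a basis of $\ker A$. In both cases, each column of $B$ has either two entries $\pm1$ and no other nonzero entry, or at most one nonzero entry.

Conversely, let $B$ be of incidence type. Its columns represent the cographic matroid of the graph. A block of kind (a) represents the bias matroid of a signed graph [16]. A connected block of kind (b) with $k$ independent rows has at most $k+1$ columns, so its matroid has at most one circuit and is graphic. Direct sums, parallel elements and loops preserve the class of bias matroids of signed graphs. Slilaty [15] proved that a connected cographic matroid of a graph belongs to this class if and only if the graph embeds in the projective plane.

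The last statement follows from Theorem 5.3. □

## 6 Cycling of the coupled algorithm

We now realize a closed sequence of residuals on a prescribed Young curve. The next lemma lets a group of equal columns move by a prescribed average amount in one primal step.

**Lemma 6.1.** *Let $\varphi$ be a Young curve, let $\alpha\ne\alpha'$ be positive, and let $\tau$ lie strictly between $0$ and $\varphi(\alpha')-\varphi(\alpha)$. For every sufficiently large $N$ there are positive vectors $f,g\in\mathbb R^N$, with arithmetic means $\alpha$ and $\alpha'$, such that $\varphi(g)=\varphi(f)+\tau\mathbf 1$ and $\mathbf 1,f,g$ are linearly independent.*

*Proof.* Exchanging the roles of $f$ and $g$ if necessary, assume that $\tau>0$. The function $\chi(s)=\psi(\varphi(s)+\tau)$ is continuous and strictly increasing on $(0,\infty)$. It satisfies
$$\chi(s)<\min\{s,\psi(\tau)\},\qquad\chi(\alpha)>\alpha' .$$
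In particular, it is not affine. Fix $f_1,f_2,f_3$ so that the three points $(f_l,\chi(f_l))$ are not collinear, and put $g=\chi(f)$. This guarantees the independence.

The other $N-3$ entries of $f$ range over the open simplex on which $f$ has mean $\alpha$. At its centre, the mean of $g$ tends to $\chi(\alpha)>\alpha'$ as $N\to\infty$. Near a vertex, all but four entries of $f$ are arbitrarily small, so the mean of $g$ is less than $5\psi(\tau)/N$. For large $N$, the intermediate value theorem gives a point where this mean is $\alpha'$. □

**Theorem 6.2.** *Let $A$ be a full row rank matrix that is not of incidence type, and let $\varphi$ be any Young curve. There is an instance of Problem 2.1 with curve $\varphi$, whose primal matrix $\tilde A$ consists of columns of $A$, repeated and taken up to sign, such that Algorithm 1 has a nonconstant periodic run for a suitable basis $B$ and a suitable periodic almost cyclic control.*

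*Proof.* Delete the zero columns, and change signs of columns so that $A^Ty>0$ for some $y$.

*The residuals.* By Theorem 4.3, some product of positive relaxations in which every row occurs fixes a vector $u^0\ne0$. Apply its factors one after the other. Let $i_1,\dots,i_L$ be the rows of those factors that change the current vector, and let $u^1,\dots,u^L=u^0$ be the resulting vectors. Then $L\ge2$, $u^{k-1}_{i_k}\ne0$ and $u^k_{i_k}=0$. Moreover,
$$u^k-u^{k-1}=A\delta^k,\qquad\operatorname{sign}\delta_j^k=-\operatorname{sign}\bigl(u_{i_k}^{k-1}a_{i_kj}\bigr).$$
Choose $\alpha^0\in\mathbb R^n$ with entries so large that all vectors $\alpha^k=\alpha^{k-1}+\delta^k$, $1\le k\le L$, are positive, as is $\alpha^0$, and that $A\alpha^0-u^0=A\hat\alpha$ for some $\hat\alpha>0$. Then $A\alpha^k=A\hat\alpha+u^k$.

*The primal steps.* Take $t_k\neq0$ with the sign of $u_{i_k}^{k-1}$. If it is small enough, then $t_ka_{i_kj}$ lies strictly between 0 and $\varphi(\alpha_j^k)-\varphi(\alpha_j^{k-1})$ whenever $a_{i_kj}\ne0$. For one common $N$, Lemma 6.1 gives positive vectors $f^{kj},g^{kj}\in\mathbb R^N$ with means $\alpha_j^{k-1},\alpha_j^k$ and with $\tau=t_ka_{i_kj}$. If $a_{i_kj}=0$, put $f^{kj}=g^{kj}=\alpha_j^k\mathbf 1$.

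Let $\tilde A$ contain one copy of $A_j$ for each $\omega\in\{1,\dots,N\}^L$. Define
$$F^k_{j,\omega}=f^{kj}_{\omega_k},\qquad G^k_{j,\omega}=g^{kj}_{\omega_k},\qquad\hat x_{j,\omega}=\hat\alpha_j,\qquad c=\tilde A\hat x .$$
Then
$$\tilde AF^k-c=N^Lu^{k-1},\qquad\tilde AG^k-c=N^Lu^k, \tag{4}$$
and $\varphi(G^k)-\varphi(F^k)$ is $t_k$ times row $i_k$ of $\tilde A$. So the primal step with row $i_k$ takes $x=F^k$ to $x=G^k$.

*The dual steps.* Put $b^{(k)}=F^{k+1}-G^k$, with indices modulo $L$. By (4), these vectors lie in $\ker\tilde A$. They are linearly independent. Indeed, $\sum_k\gamma_kb^{(k)}=0$ means that
$$\sum_{k=1}^L\bigl(\gamma_{k-1}f^{kj}_{\omega_k}-\gamma_kg^{kj}_{\omega_k}\bigr)=0\qquad\text{for all }j,\omega .$$
Fix $k$ and a $j$ with $a_{i_kj}\ne0$, and vary only $\omega_k$. We see that $\gamma_{k-1}f^{kj}-\gamma_kg^{kj}$ is a constant vector, so $\gamma_k=0$ by Lemma 6.1.

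Consequently there is a vector $\hat z$ with $b^{(k)}\hat z=b^{(k)}\varphi(F^{k+1})$ for all $k$. Adding a large multiple of $\tilde A^Ty$ makes $\hat z$ positive and preserves these equations. With this $\hat z$, the dual step with row $b^{(k)}$ takes $G^k$ to $F^{k+1}$.

*The remaining equations.* Let $w=\varphi(G^1)-\hat z$. By strict monotonicity,
$$b^{(1)}w=(F^2-G^1)^T\bigl(\varphi(G^1)-\varphi(F^2)\bigr)>0 .$$
Extend $b^{(1)},\dots,b^{(L)}$ to a basis $B$ of $\ker\tilde A$. By subtracting multiples of $b^{(1)}$, we can make the new rows orthogonal to $w$. With $d=B\hat z$, their steps are idle at $G^1$, and we insert them there. By (4), the omitted primal rows can be put back in their original places as idle steps. Every equation now occurs in the periodic run
$$F^1\to G^1\to F^2\to\dots\to G^L\to F^1. \qquad\square$$

**Corollary 6.1.** *Fix a Young curve and a full row rank matrix $A$. Consider all instances of Problem 2.1 with this curve whose primal matrix consists of columns of $\pm A$, with repetitions allowed. Algorithm 1 has no nonconstant periodic run on any of them, for any basis $B$ and any almost cyclic control, if and only if $A$ is of incidence type.*

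*Proof.* A norm adapted to $A$ is adapted to all these matrices. The statement now follows from Theorems 4.3, 5.2 and 6.2. □

## 7 Examples

### 7.1 An attracting cycle on the hyperbola

Cycling is not restricted to large instances or exceptional starting points. Let $\varphi(t)=1/t$, the curve of the central path of linear programming, and let
$$A=\begin{pmatrix}10&1&-10&-6\\-10&-6&10&1\end{pmatrix},\qquad B=\begin{pmatrix}1&-10&-6&10\\-6&10&1&-10\end{pmatrix}.$$
Take $\hat x=\hat z=\frac{16}5\mathbf 1$, so that all right-hand sides are $-16$. Use the cyclic order $a^{(1)},b^{(1)},a^{(2)},b^{(2)}$.

Let $\pi(w_1,w_2,w_3,w_4)=(w_2,w_3,w_4,w_1)$. Since $\pi$ takes each row to the next one in this order, the map $\sigma(x,z)=(\pi z,\pi x)$ conjugates each step to the next one. Start from
$$x^0=\left(\tfrac32,\tfrac32,\tfrac34,\tfrac12\right),\qquad z^0=\left(\tfrac23,\tfrac23,\tfrac43,2\right).$$
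We have $z^0+\frac1{12}a^{(1)}=\pi x^0$ and $a^{(1)}\pi z^0=-16$. Hence $p^k=\sigma^kp^0$, which is a run of period 4.

If $E$ denotes the first step, then one full cycle is the map $(\sigma^{-1}E)^4$. In the coordinates $\ln z_j$, the derivative of $\sigma^{-1}E$ at $p^0$ is
$$-\pi^{-1}\Bigl(I-\frac{\eta\eta^T}{260}\Bigr)\operatorname{diag}\left(\tfrac49,\tfrac89,\tfrac83,\tfrac43\right),\qquad\eta=(5,1,-15,-3)^T .$$
Here the diagonal entries are $z_j^0/z_j^1$, and $\eta$ is proportional to $(a_{1j}/z_j^1)_j$. The characteristic polynomial of this matrix is
$$\mu^2\,(351\mu^2-24\mu-316)/351 .$$
The quadratic factor in parentheses takes the values $59,-316,11$ at $\mu=-1,0,1$. All eigenvalues therefore lie in $(-1,1)$, and the cycle attracts an open subset of $\Gamma$.

If we replace the rows of $A$ by their sum and difference, we get $(0,-5,0,-5)$ and $(20,7,-20,-7)$. This matrix is of incidence type. For the same Young program written in this way, the algorithm cannot cycle.

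### 7.2 Alternating full sweeps

The order used in [13], all primal rows followed by all dual rows, can cycle too. Let
$$A=\begin{pmatrix}2&-18&-11&-2\\-1&-2&11&0\end{pmatrix},\qquad B=\begin{pmatrix}-18&-2&-2&11\\-2&1&0&-11\end{pmatrix},$$
with $\hat x=100\,(1,2,3,4)$ and $\hat z=100\,(4,3,2,1)$. Put $x^k=\hat x+\xi^k$ and $z^k=\hat z-\zeta^k$, where $(\xi^{k+4},\zeta^{k+4})=-(\xi^k,\zeta^k)$ and

| $k$ | $\xi^k$ | $\zeta^k$ | next row |
|---|---|---|---|
| 0 | $(1,5,1,11)$ | $(4,19,11,1)$ | $a^{(1)}$ |
| 1 | $(25,4,0,-11)$ | $(6,1,0,-1)$ | $a^{(2)}$ |
| 2 | $(19,-4,1,-11)$ | $(5,-1,11,-1)$ | $b^{(1)}$ |
| 3 | $(1,-6,-1,0)$ | $(4,-25,-11,0)$ | $b^{(2)}$ |

In the two primal steps, $\zeta$ increases by the indicated row, and the new $\xi$ is orthogonal to that row. In the two dual steps, the roles of $\xi$ and $\zeta$ are exchanged. The distinct points $(x_j^k,z_j^k)$ form a finite strictly decreasing chain in the positive quadrant. For every Young curve through them we obtain a run of period 8.

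### 7.3 An unbounded run

The boundedness assumption in Theorem 5.2(i) cannot be omitted. Let $N$ be large. Let $A$ consist of $N$ columns $(1,-1)^T$, one column $(-1,1)^T$, $2N$ columns $(0,1)^T$, one column $(0,-1)^T$ and ten zero columns. This matrix is of incidence type and has a positive null vector, so we may take $c=0$.

Let $\hat z=\mathbf 1$, and take a Young curve with $\varphi(t)=1+1/t$ on an interval $(0,R]$ that contains all the values $x_j$ below. We describe points by $w_j=z_j-1=1/x_j$. Put
$$\gamma=\frac2N,\qquad\omega=\frac{5N+4}{2N+2},\qquad s=2N-\frac1{2+\gamma},\qquad\theta=\frac1s\Bigl(N-\frac1{1+\gamma}\Bigr).$$
Then $1/\theta=2+\frac{3N+2}{2(N+1)^2}$. On the five groups of columns define
$$\begin{aligned}
w^0&=(\tfrac12,\ 2+\gamma,\ 1,\ 2+\gamma,\ \mathbf 1),& w^1&=(\omega,\ \omega/N,\ 1,\ 2+\gamma,\ \mathbf 1),\\
w^2&=(2,\ \gamma,\ 1,\ 2+\gamma,\ r),& w^3&=(1,\ 1+\gamma,\ 2,\ 1+\gamma,\ r),
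\end{aligned}$$
and $w^{k+4}=w^k/\theta$. The positive vector $r\in\mathbb R^{10}$ is chosen below. We have
$$Ax^0=(s,0)^T,\qquad Ax^1=Ax^2=(0,s)^T,\qquad Ax^3=Ax^4=(\theta s,0)^T .$$
The differences $w^1-w^0$ and $w^3-w^2$ are multiples of the first and second row of $A$, respectively. So these two moves are primal steps.

The vectors $b^{(1)}=x^2-x^1$ and $b^{(2)}=x^4-x^3$ lie in $\ker A$. They are nonzero, and only the first vanishes on the third group, so they are independent. The moves $w^1\to w^2$ and $w^3\to w^4$ are dual steps with these rows exactly when
$$\sum_j\bigl(w_j^2/w_j^1-1\bigr)=0,\qquad\sum_j\bigl(w_j^4/w_j^3-1\bigr)=0. \tag{5}$$
The first four groups contribute to these sums
$$\Sigma_1=(N+1)\Bigl(\frac2\omega-1\Bigr),\qquad\Sigma_2=\frac1\theta\Bigl(\frac{3N}2+2\,\frac{2+\gamma}{1+\gamma}\Bigr)-3N-2 .$$
Thus (5) reads $\sum_lr_l=10-\Sigma_1$ and $\sum_l1/r_l=\theta(10-\Sigma_2)$. As $N\to\infty$, we have $\Sigma_1\to-\infty$ and $\Sigma_2\to33/4$. For large $N$, both prescribed sums are therefore positive and their product exceeds 100. The scale invariant function $(\sum_l r_l)(\sum_l1/r_l)$ takes every value in $[100,\infty)$, so a suitable $r$ exists.

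Since $b^{(1)}w^1=b^{(1)}(w^1-w^2)>0$, we can complete $B$ by rows orthogonal to $w^1$, as in Theorem 6.2. Their steps are idle at all the points $w^{4l+1}$. The equations $Ax=0$ and $Bw=0$ are homogeneous, so the same steps repeat at every scale. We obtain a run with a periodic control for which $x^k\to0$ and $z^k$ is unbounded.

## 8 Conclusions, further research

We coupled the primal and dual row action methods of Young programming by applying both to one point. When columns may be repeated up to sign, and the dual basis and the almost cyclic order are arbitrary, cycling is impossible exactly for matrices of incidence type. This answer is the same for every Young curve. For these matrices we also proved local convergence, and global convergence for full curves of power growth. If both sides are of incidence type, global convergence holds for all full curves.

Two questions remain open. Theorem 6.2 uses its freedom to repeat columns and to choose $B$ and the control, so it does not classify individual pairs $(A,B)$ with a fixed order. We also do not know whether, for a Young curve, a run can be unbounded when both $A$ and $B$ are of incidence type and condition (3) fails.
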